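\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dn}[1]{\mathsf{#1}}
\newcommand{\bn}[1]{\bar{\mathsf{#1}}}
\newcommand{\tn}[1]{\tilde{\mathsf{#1}}}
\newcommand{\vconv}{\circledast}
\newcommand{\cconv}{\boxast}
\newcommand{\batta}{\mathfrak{B}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Inf}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dinf}{\Delta_\infty}
\allowdisplaybreaks

\begin{document}
\title{Approaching Capacity with Polylogarithmic Saturation in Belief
Propagation Decoding of LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
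\maketitle

\begin{abstract}
We study how the level $K$ at which a belief propagation decoder saturates its
log-likelihood ratios (LLRs) must scale with the gap $\delta$ to capacity. The
setting is density evolution for low-density parity-check codes, with exact
arithmetic below the saturation level, on binary memoryless symmetric (BMS)
channels of capacity strictly between zero and one.

We construct spatially coupled ensembles on which the ordinary saturating
decoder is successful at gap $\delta$ with $K=O(\ln(1/\delta))$ whenever the
channel LLRs are bounded, as they are on the binary symmetric channel. If the
channel values are first symmetrically saturated, $K=O(\ln^2(1/\delta))$
suffices on every BMS channel. For the symmetrized decoder, which flips the sign
of an overflowing message with small probability, we determine the scaling
exactly: on every BMS channel, $K=(1+o(1))\ln(1/\delta)$ is necessary and
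sufficient to reach bit entropy $\delta$ at gap $\delta$ with the best ensemble.
At this level the error probability of our ensemble tends to zero once the flips
are switched off.
\end{abstract}

\section{Introduction}
A belief propagation (BP) decoder for a low-density parity-check (LDPC) code
exchanges log-likelihood ratios (LLRs), and an implementation has to confine
them to some interval $[-K,K]$. The resulting decoder is called saturating BP
(SatBP). Its messages are no longer true LLRs, so the symmetry and monotonicity
on which the analysis of BP rests are lost.

The influence of saturation on error floors is examined in \cite{BuS,ZhS}. Its
influence on thresholds was determined by Kudekar, Richardson and Iyengar
\cite{KRI14}. For right regular ensembles of minimum variable degree three, and
with suitably saturated channel values, they showed that SatBP succeeds below the
BP threshold once $K$ is large enough. Their journal paper \cite{KRI17} also
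treats block thresholds. In both papers the sufficient value of $K$ grows
linearly with the number of BP iterations. The question of how $K$ scales with
the gap $\delta$ to capacity is left open in \cite{KRI14}. With the conjectured
iteration count of order $1/\delta$, the method used there points to a level of
order at least $1/\delta$.

Unsaturated BP is known to achieve capacity on binary memoryless symmetric (BMS)
channels with spatially coupled LDPC ensembles \cite{KRU,KYMP} and with coupled
MacKay--Neal ensembles of fixed degrees \cite{Kas}. By a recent theorem of Mergen
it also does so with uncoupled ensembles; see \cite{KU} for that result and for
the degrees it requires. For polar codes, the effect of limited precision on
successive cancellation was studied in \cite{HU}. We know of no earlier
polylogarithmic bound on $K$ for LDPC codes near capacity.

We give such bounds, for ensembles that we design for the purpose. The
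unmodified SatBP decoder needs only $K=O((1+L)\ln(1/\delta))$ if the channel LLRs
are bounded by $L$ (Theorem~\ref{thm:plain}). This yields $K=O(\ln^2(1/\delta))$
on all BMS channels after symmetric saturation of the channel values
(Corollary~\ref{cor:all}). For the symmetrized decoder of \cite{KRI14} we find
upper and lower bounds that agree to first order on every channel
(Theorems~\ref{thm:sym} and~\ref{thm:conv}).

The difficulty is that decoding near capacity takes many iterations, and each one
may amplify the disturbance caused by saturation. We arrange for the disturbance
not to arise until the slow part of decoding is over. An inner low-density
generator-matrix (LDGM) code does the slow work, and its structure keeps all
messages of order $(1+L)\ln(1/\delta)$. Outer checks of large degree remove the
residual errors. They are silent, with overwhelming probability, until the inner
code has nearly finished. Only three iterations then separate the decoder from
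its stability region.

Combining an LDGM code with a high-rate outer code is the idea of Raptor codes
\cite{Sho}, and coupled versions appear in \cite{AU,SKS}. Symmetric saturation
and the comparison of decoders through sign flips are taken from \cite{KRI14}.
Our convergence lemma is a finite-time form of the potential argument of
\cite{KYMP}; see \cite{ASB} for earlier work on the speed of coupled decoding.
The converse is an area argument in the tradition of \cite{AKB} and
\cite[Sec.~3]{KU}.

\section{BP Decoding, Density Evolution and Moments}\label{sec:prelim}
We use the notation of \cite{RiU08} and assume that the all-zero codeword is
sent. An $L$-density $\dn{a}$ is the law of a message $Z$. It is \emph{symmetric}
if $\dn{a}(-z)=e^{-z}\dn{a}(z)$, and symmetric densities are identified with BMS
channels. The variable and check node convolutions are $\vconv$ and $\cconv$.
The useless and the perfect density are $\Delta_0$ and $\Dinf$.

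In iteration $\ell\ge1$ the variable nodes send first, using the check messages
of iteration $\ell-1$, and then the check nodes send. The check messages of
iteration $0$ are zero. Our ensembles have finitely many edge types, and density
evolution (DE) tracks one density for each type and direction, in the limit of
infinite blocklength. A decoder is \emph{successful} if its bit error probability
under DE tends to $0$ as $\ell\to\infty$.

The Bhattacharyya functional $\batta(\dn{a})=\E e^{-Z/2}$ is defined for every
density. The output $z$ of a check node with inputs $z_1,z_2$ satisfies
\begin{equation}\label{eq:check}
e^{-z}=\frac{e^{-z_1}+e^{-z_2}}{1+e^{-z_1-z_2}}\le e^{-z_1}+e^{-z_2},
\end{equation}
and $|z|\le\min(|z_1|,|z_2|)$. Hence, with or without symmetry
(cf.~\cite{BRU,KRI14}),
\begin{equation}\label{eq:B}
\batta(\dn{a}\vconv\dn{b})=\batta(\dn{a})\batta(\dn{b}),\quad
\batta(\dn{a}\cconv\dn{b})\le\batta(\dn{a})+\batta(\dn{b}).
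\end{equation}

The rest of this section concerns symmetric densities and collects standard facts
from \cite[Ch.~4]{RiU08} and \cite[Sec.~II]{KYMP}. Let $U=|\tanh(Z/2)|$ and
$m_r(\dn{a})=\E U^{2r}$. Let $\Ent$ be the entropy in bits and $\Inf=1-\Ent$ the
capacity. The weights $\gamma_r=1/(2r(2r-1)\ln2)$, $r\ge1$, sum to one, and
\begin{gather}
\Inf(\dn{a})=\sum_r\gamma_rm_r(\dn{a}),\quad
m_r(\dn{a}\cconv\dn{b})=m_r(\dn{a})m_r(\dn{b}),\label{eq:mom}\\
\Ent(\dn{a}\vconv\dn{b})=\sum_r\gamma_r(1-m_r(\dn{a}))(1-m_r(\dn{b})),
\label{eq:dual}\\
1-m_1(\dn{a})\le\Ent(\dn{a})\le\batta(\dn{a})\le\sqrt{1-m_1(\dn{a})}.
\label{eq:HB}
\end{gather}
By \eqref{eq:mom}, $\Ent(\dn{a}\cconv\dn{b})\le\Ent(\dn{a})+\Ent(\dn{b})$.

We write $\dn{a}\prec\dn{b}$ if $\dn{b}$ is degraded with respect to $\dn{a}$,
equality being allowed. With $\pi_{\dn{a}}(z)=\E(U-z)_+$, this holds if and only
if $\pi_{\dn{a}}\ge\pi_{\dn{b}}$ on $[0,1]$. The order is preserved by $\vconv$,
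$\cconv$ and mixtures. It implies $m_r(\dn{a})\ge m_r(\dn{b})$ and
$\batta(\dn{a})\le\batta(\dn{b})$.

Define
\[
\ip{\dn{a}}{\dn{b}}=\sum_r\gamma_rm_r(\dn{a})m_r(\dn{b}),
\]
and extend it bilinearly to differences of densities. It is nonnegative whenever
both arguments have nonnegative moments, as $\dn{a}-\dn{a}'$ does for
$\dn{a}\prec\dn{a}'$. From \eqref{eq:dual},
\begin{equation}\label{eq:incr}
\Ent(\dn{a}\vconv\dn{b}')-\Ent(\dn{a}\vconv\dn{b})
=\ip{\Dinf-\dn{a}}{\dn{b}-\dn{b}'}.
\end{equation}

\section{Saturated Belief Propagation Decoding}\label{sec:sat}
\subsection{Saturated Decoders}
\begin{definition}[SatBP and Symmetric SatBP \cite{KRI14}]
\emph{SatBP} computes each outgoing message $z$ by the BP rule and sends
$\lfloor z\rfloor_K=\mathrm{sgn}(z)\min(|z|,K)$. \emph{Symmetric SatBP} does the
same, except that when $|z|>K$ it flips the sign of the message, independently,
with probability
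\begin{equation}\label{eq:flip}
\frac{1}{1+e^{K}}\cdot\frac{1-e^{K-|z|}}{1-e^{-|z|}}\le e^{-K}.
\end{equation}
We call the latter operation \emph{symmetric saturation} at level $K$.
\end{definition}

Both decoders commute with the sign changes induced by a codeword, which
justifies the all-zero assumption. Saturation at a check node has an effect only
if the node has degree one. Without flips, saturation increases $\batta$ by at
most $e^{-K/2}$.

Symmetric saturation maps a symmetric density $\dn{a}$ to a symmetric density
$[\dn{a}]_K$, in which $U$ is replaced by $\min(U,\tanh(K/2))$. Let $\dn{D}_K$ be
the binary symmetric channel (BSC) with LLRs $\pm K$. Then
\begin{equation}\label{eq:DK}
\batta(\dn{D}_K)\le2e^{-K/2},\qquad
\Ent(\dn{D}_K)\le\frac{(K+1)e^{-K}}{\ln2}.
\end{equation}

\begin{lemma}[Symmetric Saturation]\label{lem:sat}
For symmetric $\dn{a}$,
\begin{enumerate}
\item[(i)] $\dn{a}\prec[\dn{a}]_K\prec\dn{a}\cconv\dn{D}_K$ and
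$\dn{D}_K\prec[\dn{a}]_K$;
\item[(ii)] $\batta([\dn{a}]_K)\le\batta(\dn{a})+2e^{-K/2}$;
\item[(iii)]
$\Ent([\dn{a}]_K)\le\Ent(\dn{a})+\Prob_{\dn{a}}\{|Z|>K\}\Ent(\dn{D}_K)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $\tau=\tanh(K/2)$ we have $U\ge\min(U,\tau)\ge\tau U$ and
$\tau\ge\min(U,\tau)$, which gives (i). The part of $\dn{a}$ with $|Z|>K$ is
replaced by the same mass of $\dn{D}_K$, which gives (ii) and (iii).
\end{IEEEproof}

\emph{Discussion:} Contrary to a remark in \cite{KRI14}, the map
$\dn{a}\mapsto[\dn{a}]_K$ does not preserve degradation. If $\dn{a}$ is the
erasure channel with erasure probability $2/(1+e^K)$, then $\dn{a}\prec\dn{D}_K$,
yet $[\dn{a}]_K$ is strictly worse than $[\dn{D}_K]_K=\dn{D}_K$. Our proofs never
assume that saturated DE is monotone.

\subsection{Main Results}
Fix $\kappa\in(0,1/2)$ and let $C\in[\kappa,1-\kappa]$. Throughout, $\delta$ is
below a positive constant that depends only on $\kappa$. The constant $A$ and the
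constants implied by $O(\cdot)$ also depend only on $\kappa$. No bits are
punctured in our ensembles.

\begin{theorem}[SatBP]\label{thm:plain}
There is a constant $A$ such that for every $C$ and $\delta$ there is an LDPC
ensemble of design rate at least $C-\delta$ with the following property. On every
BMS channel of capacity at least $C$ whose LLRs lie in $[-L,L]$, SatBP is
successful for every
\[
K\ge A(1+L)\ln(1/\delta).
\]
The variable degrees lie between $6$ and $O(\ln(1/\delta))$, and the check
degrees are at most $\lceil\delta^{-5}\rceil$.
\end{theorem}

\begin{corollary}[Unbounded Channels]\label{cor:all}
There are a constant $A$ and, for every $C$ and $\delta$, an ensemble of design
rate at least $C-\delta$ with the following property. On every BMS channel of
capacity at least $C$, SatBP is successful for all $K\ge A\ln^2(1/\delta)$,
provided the channel values are symmetrically saturated at level
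$2\ln(1/\delta)$. On the binary-input Gaussian channel of capacity $C$, the
levels $K\ge A\ln^{3/2}(1/\delta)$ suffice, with a channel saturation level of
order $\sqrt{\ln(1/\delta)}$.
\end{corollary}

The \emph{bit entropy} of symmetric SatBP is the average, over all bits, of the
entropy of the density of the channel value plus all incoming check messages.

\begin{theorem}[Symmetric SatBP]\label{thm:sym}
There is a constant $A$ such that for every $C$ and $\delta$ there is an LDPC
ensemble of design rate at least $C-\delta$, with all degrees $O(\ln(1/\delta))$,
and a number $T=O(\delta^{-2}\ln(1/\delta))$ with the following property. Let
\[
K\ge\ln(1/\delta)+2\ln\ln(1/\delta)+A.
\]
Take any BMS channel of capacity at least $C$, and saturate its values
symmetrically at level $K$. After $T$ iterations of symmetric SatBP the bit
entropy is at most $\delta$. If decoding then continues with SatBP at the same
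level $K$, it is successful.
\end{theorem}

For the converse we consider DE on an arbitrary Tanner graph, with a separate
density for each directed edge. It is exact for $\ell$ iterations when the girth
exceeds $4\ell$. The DE of a bounded-degree ensemble is a limit of averages of
such densities, so the bound applies to ensembles as well.

\begin{theorem}[Converse for Symmetric SatBP]\label{thm:conv}
Consider any BMS channel of capacity at most $C$ and any Tanner graph of design
rate $R$. After any number of iterations of DE for symmetric SatBP, the bit
entropy $\bar H$ satisfies
\[
1-C-\bar H\le(1-R)\bigl(1-\tfrac12e^{-K}\bigr).
\]
In particular, $R\ge C-\delta$ and $\bar H\le\delta$ force
\[
K\ge\ln(1/\delta)-\ln\frac{4}{1-C}.
\]
\end{theorem}

\section{Convergence of Coupled DE}\label{sec:wave}
\subsection{The Coupled Ensemble}
We use a variant of the ensemble of \cite{KRU}. Its parameters are an even degree
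$d$, a rational number $\alpha>0$, a width $w$ and a length $N$. Put
\[
k=\lceil d/\alpha\rceil,\qquad \theta=d/(\alpha k)\le1.
\]
Each position $i=1,\dots,N$ holds $M$ variable nodes of degree $d$. Each position
$j=1,\dots,N+w-1$ holds $\alpha M$ check nodes with $k$ sockets each.

Split the $Md$ sockets of each variable position at random into $w$ equal groups,
numbered $0,\dots,w-1$. At each check position choose $w$ disjoint random groups
of the same size. Match group $s$ of variable position $i$ at random with group
$s$ of check position $i+s$. Delete the unmatched check sockets and any check
left without edges. We call this the \emph{coupled ensemble} and let
$M\to\infty$.

Given symmetric densities $\dn{c}$ and $\dn{g}$, start from
$\dn{y}_j^0=\Delta_0$ and define
\begin{equation}\label{eq:wave}
\begin{aligned}
\dn{x}_i^\ell&=\dn{c}\vconv(\bn{y}_i^{\ell-1})^{\vconv d-1}
&&(1\le i\le N),\\
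\dn{y}_j^\ell&=\dn{g}\cconv(\bn{x}_j^{\ell})^{\cconv k-1}.
\end{aligned}
\end{equation}
Here $\dn{x}_i^\ell=\Dinf$ for all other $i$, and
\[
\bn{y}_i=\frac1w\sum_{s=0}^{w-1}\dn{y}_{i+s},\qquad
\bn{x}_j=(1-\theta)\Dinf+\frac\theta w\sum_{s=0}^{w-1}\dn{x}_{j-s}.
\]
This is DE for unsaturated BP on the coupled ensemble when each check receives
one additional input of density $\dn{g}$.

\subsection{A Bound on the Number of Iterations}
\begin{lemma}[Finite-Time Convergence]\label{lem:wave}
Let $k\ge2$, $\sigma>0$ and $w\ge2d/\sigma$. Suppose that
\begin{gather}
\alpha\Inf(\dn{g})\ge\Ent(\dn{c})+2\sigma,\label{eq:margin}\\
\sigma+2\Bigl(\frac\alpha d\ln\frac\alpha\sigma\Bigr)^{1/4}
\le\frac{\alpha\Inf(\dn{g})}2.\label{eq:large}
\end{gather}
Then for $T=N+2w$ we have $\Inf(\dn{y}_j^T)\ge\Inf(\dn{g})/2$ for all
$1\le j\le N+w-1$.
\end{lemma}
\begin{IEEEproof}
Apply the first line of \eqref{eq:wave} to all $i\ge1$. This only degrades the
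densities, so it suffices to treat this one-sided system. By induction its
densities improve with $\ell$ and degrade with increasing position. Since
$\Inf\le1$, there is an $\ell\le T$ with
\begin{equation}\label{eq:slow}
\sum_{j=1}^T\bigl(\Inf(\dn{y}_j^\ell)-\Inf(\dn{y}_j^{\ell-1})\bigr)\le1.
\end{equation}
Fix this $\ell$, and write $\dn{x}_i=\dn{x}_i^\ell$ and
$\dn{b}_i=\bn{y}_i^{\ell-1}$. For $1\le n\le T$ we bound
\[
S_n=\sum_{i=1}^n\ip{\dn{x}_{i-1}-\dn{x}_i}{\dn{b}_i}
\]
from above and from below.

\emph{Variable node side.} As $\dn{x}_0=\Dinf$, summation by parts gives
\[
S_n=\ip{\Dinf-\dn{x}_n}{\dn{b}_n}
+\sum_{i=1}^{n-1}\ip{\Dinf-\dn{x}_i}{\dn{b}_i-\dn{b}_{i+1}}.
\]
Let $V_i=\Ent(\dn{c}\vconv\dn{b}_i^{\vconv d})$. Pass from $V_i$ to $V_{i+1}$ by
replacing one copy of $\dn{b}_i$ at a time with $\dn{b}_{i+1}$. In each step the
convolution of the remaining factors is degraded with respect to $\dn{x}_i$. So
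by \eqref{eq:incr},
\[
V_{i+1}-V_i\ge d\,\ip{\Dinf-\dn{x}_i}{\dn{b}_i-\dn{b}_{i+1}}.
\]
Put $h_s=\Ent(\dn{c}\vconv\dn{b}_n^{\vconv s})$. The decrements
\[
h_s-h_{s+1}=\ip{\Dinf-\dn{c}\vconv\dn{b}_n^{\vconv s}}{\dn{b}_n}
\]
are nonincreasing in $s$, and we have shown that
$dS_n\le d(h_{d-1}-h_d)+h_d$. Comparing the last decrement with all $d$
decrements gives $dS_n\le h_0$. Comparing it with the last $d/2$ gives
$dS_n\le2h_{d/2}$. Moreover
$h_{d/2}\le\batta(\dn{c})\batta(\dn{b}_n)^{d/2}\le\batta(\dn{x}_n)^{1/2}$. Thus
\begin{equation}\label{eq:upper}
dS_n\le\min\bigl\{\Ent(\dn{c}),\,2\batta(\dn{x}_n)^{1/2}\bigr\}.
\end{equation}

\emph{Check node side.} Expand each $\dn{b}_i$ as an average of the
$\dn{y}_j^{\ell-1}$ and drop the nonnegative terms with $j>n$. This gives
\[
S_n\ge\frac1\theta\sum_{j=1}^n
\ip{\bn{x}_{j-1}-\bn{x}_j}{\dn{y}_j^{\ell-1}}.
\]
The moments of $\bn{x}_{j-1}-\bn{x}_j=(\theta/w)(\dn{x}_{j-w}-\dn{x}_j)$ lie in
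$[0,\theta/w]$. Replacing $\dn{y}_j^{\ell-1}$ by the better density
$\dn{y}_{j-1}^\ell$ therefore increases the right side by at most
\[
\frac1w\sum_{j=1}^n
\bigl(\Inf(\dn{y}_{j-1}^\ell)-\Inf(\dn{y}_j^{\ell-1})\bigr)\le\frac2w,
\]
where we used \eqref{eq:slow} and a telescoping sum. Let
$F_j=\Inf(\dn{g}\cconv\bn{x}_j^{\cconv k})$, so that $F_0=\Inf(\dn{g})$. The
inequality $a^k-b^k\le ka^{k-1}(a-b)$, applied to each moment, gives
\[
k\,\ip{\bn{x}_{j-1}-\bn{x}_j}{\dn{y}_{j-1}^\ell}\ge F_{j-1}-F_j.
\]
Since $d/(\theta k)=\alpha$ and $2d/w\le\sigma$, we obtain
\begin{equation}\label{eq:lower}
dS_n\ge\alpha(\Inf(\dn{g})-F_n)-\sigma.
\end{equation}

\emph{Conclusion.} First take $n=T$. By \eqref{eq:margin}, \eqref{eq:upper} and
\eqref{eq:lower}, $F_T\ge\sigma/\alpha$. Each $\dn{x}_i$ occurring in $\bn{x}_T$
is degraded with respect to $\dn{x}_{N+w}$, so
\[
F_T\le m_1(\bn{x}_T)^k
\le\exp\bigl(-\theta k(1-m_1(\dn{x}_{N+w}))\bigr).
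\]
With \eqref{eq:HB} this yields
$\batta(\dn{x}_{N+w})^2\le(\alpha/d)\ln(\alpha/\sigma)$.

Now take $n=N+w$ and use the second bound in \eqref{eq:upper}. By
\eqref{eq:large} and \eqref{eq:lower}, $F_{N+w}\ge\Inf(\dn{g})/2$. For
$j\le N+w$ we conclude that
$\Inf(\dn{y}_j^T)\ge\Inf(\dn{y}_{N+w}^\ell)\ge F_{N+w}\ge\Inf(\dn{g})/2$.
\end{IEEEproof}

From now on we set
\begin{equation}\label{eq:par}
\begin{gathered}
\sigma=\delta/5,\qquad d=2\lceil A_0\ln(1/\delta)\rceil,\\
w=\lceil2d/\sigma\rceil,\qquad N=\lceil w/\sigma\rceil,\qquad T=N+2w,
\end{gathered}
\end{equation}
where $A_0$ is a large constant depending on $\kappa$. In both applications
$\kappa\le\alpha\le2/\kappa$ and $\alpha\Inf(\dn{g})\ge\kappa$. Hence $k\ge2$ and
\eqref{eq:large} hold for large $A_0$ and small $\delta$. Also
$k=O(\ln(1/\delta))$ and $N,T=O(\delta^{-2}\ln(1/\delta))$.

\section{Convergence of Nonsymmetric Saturated DE}\label{sec:plain}
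Throughout this section $\dn{c}$ is a channel as in Theorem~\ref{thm:plain}.

\subsection{The Ensemble}
Choose a rational $\alpha$ with
\[
1-C+2\sigma\le\alpha C\le1-C+3\sigma,
\]
and let $q=\lceil\delta^{-5}\rceil$. Take the coupled ensemble with the
parameters \eqref{eq:par}. Call its variable nodes \emph{heavy bits} and its
checks \emph{inner checks}. Attach one new \emph{light bit} to every inner check.
Then give each bit, heavy or light, five more edges, and match these edges at
random to \emph{outer checks} of degree $q$. Rounding affects a vanishing
fraction of the nodes and is ignored. All bits are transmitted.

Light bits have degree $6$ and heavy bits have degree $d+5$. All degrees are at
most $q$, and no check has degree one. The fraction of heavy bits is at least
\[
\frac1{1+\alpha(1+\sigma)}\ge\frac C{(1+3\sigma)(1+\sigma)}\ge C-4\sigma.
\]
There are as many inner checks as light bits. So the design rate is at least
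$C-4\sigma-5/q\ge C-\delta$.

Let $\dn{x}_i$ and $\dn{u}_i$ be the densities sent by a heavy bit at position
$i$ to inner and to outer checks. Let $\dn{g}$ be the density sent by a light bit
to its inner check. Let $\dn{y}_j$ be the density sent by an inner check at
position $j$ to a heavy bit, and $\dn{z}$ the density sent by an outer check.
Under unsaturated BP,
\begin{equation}\label{eq:full}
\begin{aligned}
\dn{x}_i^\ell&=\dn{c}\vconv(\bn{y}_i^{\ell-1})^{\vconv d-1}
\vconv(\dn{z}^{\ell-1})^{\vconv5},\\
\dn{u}_i^\ell&=\dn{c}\vconv(\bn{y}_i^{\ell-1})^{\vconv d}
\vconv(\dn{z}^{\ell-1})^{\vconv4},\\
\dn{g}^\ell&=\dn{c}\vconv(\dn{z}^{\ell-1})^{\vconv5},\\
\dn{y}_j^\ell&=\dn{g}^\ell\cconv(\bn{x}_j^\ell)^{\cconv k-1}.
\end{aligned}
\end{equation}
Furthermore $\dn{z}^\ell$ is the $(q-1)$-fold check convolution of the mixture of
all densities sent to outer checks. In this mixture each $\dn{u}_i^\ell$ has
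weight at least $C/(2N)$. In the saturated decoders, each variable node update is
followed by the corresponding saturation.

We take $A_0$ large enough that
\begin{equation}\label{eq:d}
(1-C/3)^{(d-1)/2}\le q^{-6}.
\end{equation}
We then take $A$ large enough that the hypothesis of Theorem~\ref{thm:plain}
implies
\begin{equation}\label{eq:K}
K\ge(d+2)(L+5),\qquad K\ge16\ln q.
\end{equation}

\subsection{Silence of the Outer Checks}
In this subsection all densities are those of unsaturated BP. Let $\ell_0$ be the
first iteration at which $\Inf(\dn{y}_j^{\ell})\ge C/2$ for all $j$. Replacing
$\dn{z}$ by $\Delta_0$ degrades \eqref{eq:full} to \eqref{eq:wave} with
$\dn{g}=\dn{c}$. Our choice of $\alpha$ gives \eqref{eq:margin}, so
$\ell_0\le T$ by Lemma~\ref{lem:wave}.

\begin{lemma}[Outer Messages Are Small]\label{lem:silent}
Let $\eta=\frac C{2N}(\frac C{2k})^4$. For $\ell<\ell_0$, an outer check message
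of iteration $\ell$ has magnitude greater than $1$ with probability at most
$5e^{-(q-1)\eta}$.
\end{lemma}
\begin{IEEEproof}
We may assume $\ell\ge1$. For some $j$,
\[
1-\frac C2<\Ent(\dn{y}_j^\ell)\le1-C+k\max_i\Ent(\dn{x}_i^\ell).
\]
So $\batta(\dn{x}_i^\ell)\ge C/(2k)$ for some $i$. All densities in
\eqref{eq:full} have $\batta\le1$, and a comparison of exponents shows that
$\batta(\dn{u}_i^\ell)\ge\batta(\dn{x}_i^\ell)^2$. By \eqref{eq:HB},
$1-m_1(\dn{u}_i^\ell)\ge(C/(2k))^4$. Hence
$m_1(\dn{z}^\ell)\le(1-\eta)^{q-1}$. Markov's inequality and $\tanh^2(1/2)>1/5$
finish the proof.
\end{IEEEproof}

Consider the random computation tree of a message of iteration at most
$\ell_0+3$. Identify each message in it by the sequence of socket indices leading
to it from the root. Given that path, the message has the density of its type.
Each variable or check message depends on at most $q$ messages. The number of
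possible variable messages in the tree is therefore at most $W=q^{2(T+3)}$, and
so is the number of possible check messages.

Let $\mathcal{E}$ be the event that, under BP, some outer check message of an
iteration $\ell<\ell_0$ in the tree has magnitude greater than $1$. We have
$\ln W=O(\delta^{-2}\ln^2(1/\delta))$, whereas $q\eta$ is at least a positive
constant times $\delta^{-3}/\ln^5(1/\delta)$. So for small $\delta$,
Lemma~\ref{lem:silent} gives
\begin{equation}\label{eq:E}
W\,\Prob(\mathcal{E})\le5W^2e^{-(q-1)\eta}\le C/6.
\end{equation}

\begin{lemma}[No Overflow]\label{lem:overflow}
Outside $\mathcal{E}$, every BP message of iteration at most $\ell_0$ in the tree
has magnitude at most $K$. Consequently BP, SatBP and symmetric SatBP, run on the
same channel values, agree on all these messages.
\end{lemma}
\begin{IEEEproof}
A light bit sends its inner check a message of magnitude at most $L+5$. The same
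bound then holds for every message from an inner check to a heavy bit. So a heavy
bit sends messages of magnitude at most $(d+1)(L+5)$, and so does an inner check
to its light bit. A light bit therefore sends outer checks messages of magnitude
at most $(d+2)(L+5)$. The output of an outer check is no larger in magnitude than
its inputs. Now use \eqref{eq:K}.
\end{IEEEproof}

\subsection{Reaching the Stability Region}
\begin{lemma}[Symmetric SatBP]\label{lem:three}
Under symmetric SatBP, every variable-to-check density of iteration $\ell_0+3$
has $\batta\le q^{-3}$.
\end{lemma}
\begin{IEEEproof}
Let $\dn{x}_i,\dn{u}_i,\dn{g},\dn{y}_j,\dn{z}$ now refer to symmetric SatBP. All
its densities are symmetric. By Lemma~\ref{lem:overflow} and \eqref{eq:E},
$\dn{y}_j^{\ell_0}$ is within total variation distance $C/6$ of its BP
counterpart. For symmetric densities $\Inf$ is the mean of a $[0,1]$-valued
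function of $U$. So $\Inf(\dn{y}_j^{\ell_0})\ge C/3$ for all $j$.

Suppose that $\Inf(\dn{y}_j^{\ell-1})\ge C/3$ for all $j$. By \eqref{eq:HB},
\eqref{eq:d}, \eqref{eq:K} and Lemma~\ref{lem:sat}(ii),
\begin{equation}\label{eq:heavy}
\batta(\dn{x}_i^\ell),\ \batta(\dn{u}_i^\ell)\le q^{-6}+2q^{-8}\le q^{-5}.
\end{equation}
Lemma~\ref{lem:sat}(iii) then gives
\[
\Inf(\dn{y}_j^\ell)\ge C-\Ent(\dn{D}_K)-kq^{-5}\ge C/3.
\]
By induction \eqref{eq:heavy} holds for all $\ell>\ell_0$.

We follow the remaining messages with \eqref{eq:B} and Lemma~\ref{lem:sat}(ii).
In iteration $\ell_0+1$ and later, inner checks send light bits densities with
$\batta\le kq^{-5}$. In iteration $\ell_0+2$ and later, light bits send outer
checks densities with $\batta\le kq^{-5}+2q^{-8}\le q^{-4}$. Therefore
$\batta(\dn{z}^{\ell_0+2})\le(q-1)q^{-4}$, and
$\batta(\dn{g}^{\ell_0+3})\le(q-1)q^{-4}+2q^{-8}\le q^{-3}$.
\end{IEEEproof}

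\begin{lemma}[SatBP]\label{lem:entry}
Under SatBP, every variable-to-check density of iteration $\ell_0+3$ has
$\batta\le q^{-2}$.
\end{lemma}
\begin{IEEEproof}
Run both saturated decoders on the computation tree of such a message. They agree
at the root unless symmetric SatBP flips some variable message.

A flip requires an overflow, and given the overflow it has probability at most
$e^{-K}$ by \eqref{eq:flip}. By Lemma~\ref{lem:overflow}, a given message of
iteration at most $\ell_0$ is thus flipped with probability at most
$e^{-K}\Prob(\mathcal{E})$. The last three iterations contain at most
$q^4+q^2+1$ variable messages. By \eqref{eq:E}, the probability of any flip is at
most
\[
e^{-K}\bigl(W\Prob(\mathcal{E})+q^4+q^2+1\bigr)\le4q^4e^{-K}.
\]
Since $e^{-z/2}\le e^{K/2}$ on $[-K,K]$, Lemma~\ref{lem:three} gives
\[
\batta\le q^{-3}+4q^4e^{-K/2}\le q^{-3}+4q^{-4}\le q^{-2}.
\]
\end{IEEEproof}

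\section{Stability Analysis}\label{sec:stab}
\subsection{Stability with Minimum Variable Degree Six}
We need a stability region that is explicit in the degrees. The first step below
is the near stability argument of \cite{KRI14}. The second follows the treatment
of large minimum degree in \cite{KRI17}.

\begin{lemma}[Stability]\label{lem:stab}
Let all variable degrees be at least $6$, let all node degrees be at most $q$,
and let $K\ge8\ln q$. Let the channel density be symmetric and supported on
$[-K,K]$. Suppose that in some iteration all variable-to-check densities are
supported on $[-K,K]$ and have $\batta\le q^{-2}$. Then SatBP, continued from
this iteration, is successful.
\end{lemma}
\begin{IEEEproof}
Let $b_\ell$ be the largest value of $\batta$ among the variable-to-check
densities of iteration $\ell$. Note that $b_\ell\ge e^{-K/2}$. By \eqref{eq:B},
check messages have $\batta\le qb_\ell$. This includes checks of degree one,
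which send $K$.

If $b_\ell\le q^{-2}$, the sum formed at a variable node has
$\batta\le(qb_\ell)^5\le b_\ell/2$. Hence
\[
b_{\ell+1}\le b_\ell/2+e^{-K/2}\le q^{-2}.
\]
So $b_\ell\le3e^{-K/2}$ for some $\ell$. Let $p_\ell$ be the largest probability,
over all types, that a variable message of iteration $\ell$ differs from $+K$.
For this $\ell$, Markov's inequality gives
\[
p_{\ell+1}\le e^{K/2}(3qe^{-K/2})^5=(3q)^5e^{-2K}\le q^{-6}.
\]

Call a check message \emph{good} if all its inputs equal $+K$. By
\eqref{eq:check} a good message is at least $K-\ln q$. If at most one of five or
more incoming messages is not good, their sum with the channel value is at least
\[
4(K-\ln q)-2K\ge K.
\]
Given their types, the incoming messages are independent, and each fails to be
good with probability at most $qp_\ell$. Thus $p_{\ell+1}\le q^4p_\ell^2$ in every
iteration, and the same bound holds for the bit error probability. Once
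$q^4p_\ell<1$, both tend to zero doubly exponentially.
\end{IEEEproof}

\subsection{Proofs of the Upper Bounds}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:plain}]
The ensemble of Section~\ref{sec:plain} has the stated rate and degrees. By
\eqref{eq:K} and Lemma~\ref{lem:entry}, the hypotheses of Lemma~\ref{lem:stab}
hold in iteration $\ell_0+3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:all}]
By Lemma~\ref{lem:sat}(iii), symmetric saturation at level $L$ reduces capacity
by at most $\Prob\{|Z|>L\}\Ent(\dn{D}_L)$. For $L=2\ln(1/\delta)$ this is at most
$\delta/2$ by \eqref{eq:DK}. On the Gaussian channel the first factor is already
at most $\delta/2$ for some $L=O(\sqrt{\ln(1/\delta)})$. Apply
Theorem~\ref{thm:plain} with $\kappa/2$, $C-\delta/2$ and $\delta/2$ in place of
$\kappa$, $C$ and $\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sym}]
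Use the coupled ensemble itself, with the parameters \eqref{eq:par} and a
rational $\alpha\in[1-C+3\sigma,\,1-C+4\sigma]$. Since $\alpha\le1$, its design
rate is at least $1-\alpha(1+\sigma)\ge C-\delta$.

Let $\dn{c}$ be the channel density after symmetric saturation, and let
$\dn{g}=\dn{D}_K^{\cconv k}$. We claim that the check densities of symmetric
SatBP are at least as good as those of \eqref{eq:wave}. Suppose this holds in
iteration $\ell-1$. By Lemma~\ref{lem:sat}(i), the density sent from position $i$
in iteration $\ell$ is at least as good as $\dn{x}_i^\ell\cconv\dn{D}_K$. A
deleted socket acts as $\Dinf\prec\dn{D}_K$. So each of the $k-1$ inputs of a
check at position $j$ is at least as good as $\bn{x}_j^\ell\cconv\dn{D}_K$.
Saturation at the check costs at most one more factor $\dn{D}_K$. This proves the
claim.

Recall that $k=O(\ln(1/\delta))$. By \eqref{eq:DK}, for large $A$ the hypothesis
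on $K$ gives $(k+1)\Ent(\dn{D}_K)\le\sigma$. Therefore
\[
\alpha\Inf(\dn{g})-\Ent(\dn{c})
\ge\alpha-(1-C)-(k+1)\Ent(\dn{D}_K)\ge2\sigma.
\]
Since $\Inf(\dn{g})\ge1/2$, Lemma~\ref{lem:wave} shows that all check densities
of iteration $T$ have $\Inf\ge1/4$. By \eqref{eq:HB} they have
$\batta\le\sqrt3/2$.

Take $A_0$ large enough that $(\sqrt3/2)^{d-1}\le\delta$. Then the bit entropy is
at most $\delta$. The variable messages of SatBP in iteration $T+1$ have
$\batta\le\delta+e^{-K/2}\le2\sqrt\delta$. For $q=\max(d,k)$ and small $\delta$
we have $d\ge6$, $2\sqrt\delta\le q^{-2}$ and $K\ge8\ln q$. Lemma~\ref{lem:stab}
applies.
\end{IEEEproof}

\section{Necessary Saturation Levels}\label{sec:conv}
\subsection{Symmetric SatBP}
We show that a check node with saturated inputs delivers less than one bit of
information over the whole course of decoding.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
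Let $\dn{c}$ be the channel density. Let $\dn{x}_e^\ell$ and $\dn{y}_e^\ell$ be
the variable and check densities on edge $e$.

\emph{Monotone envelopes.} The functions $\pi_{\dn{a}}$ of
Section~\ref{sec:prelim} are exactly the convex functions on $[0,1]$ that have
slopes in $[-1,0]$ and vanish at $1$. This class is closed under finite maxima.
So there is a symmetric density $\tn{x}_e^\ell$ with
\[
\pi_{\tn{x}_e^\ell}=\max_{1\le s\le\ell}\pi_{\dn{x}_e^s}.
\]
It improves with $\ell$ and satisfies
$\dn{D}_K\prec\tn{x}_e^\ell\prec\dn{x}_e^\ell$.

Put $\tn{y}_e^0=\Delta_0$. For $\ell\ge1$ let $\tn{y}_e^\ell$ be the check
convolution of the $\tn{x}_f^\ell$ on the other edges $f$ of the check, or
$\dn{D}_K$ if there are none. Then $\tn{y}_e^\ell$ improves with $\ell$, and
$\tn{y}_e^\ell\prec\dn{y}_e^\ell$.

Let $\dn{a}_e^\ell$ be the variable convolution of $\dn{c}$ with the
$\tn{y}_f^{\ell-1}$ on the other edges $f$ of the variable node of $e$. By
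Lemma~\ref{lem:sat}(i), $\dn{a}_e^\ell\prec\dn{x}_e^s$ for every $s\le\ell$.
Hence $\dn{a}_e^\ell\prec\tn{x}_e^\ell$.

\emph{Variable nodes.} Let $H_v^\ell$ be the entropy of the convolution of
$\dn{c}$ with all $\tn{y}_e^\ell$ at the variable node $v$. It is at most the
corresponding entropy in the decoder, and $H_v^0\ge1-C$. Update the incoming
densities one at a time. When edge $e$ is updated, the convolution of the other
factors is at least as good as $\dn{a}_e^\ell$, hence as $\tn{x}_e^\ell$. So
\eqref{eq:incr} gives
\[
H_v^{\ell-1}-H_v^\ell\le\sum_{e\ni v}
\ip{\Dinf-\tn{x}_e^\ell}{\tn{y}_e^\ell-\tn{y}_e^{\ell-1}}.
\]
If there are $n$ variable nodes, summing over nodes and iterations yields
\begin{equation}\label{eq:budget}
n(1-C-\bar H)\le\sum_e\sum_\ell
\ip{\Dinf-\tn{x}_e^\ell}{\tn{y}_e^\ell-\tn{y}_e^{\ell-1}}.
\end{equation}

\emph{Check nodes.} Fix a check of degree at least two and a moment index $r$.
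Write $\mu_r=m_r(\dn{D}_K)$. On the edges of this check put $a_e^0=0$ and
$a_e^\ell=m_r(\tn{x}_e^\ell)\le\mu_r$. Then $m_r(\tn{y}_e^\ell)=P_e(a^\ell)$,
where $P_e(a)=\prod_{f\ne e}a_f$. Define
\[
\Psi(a)=\prod_ea_e+\sum_e(1-a_e)P_e(a).
\]
Differentiation gives $\mathrm{d}\Psi=\sum_e(1-a_e)\,\mathrm{d}P_e$. All
coordinates are nondecreasing along the segment from $a^{\ell-1}$ to $a^\ell$, so
\[
\sum_e(1-a_e^\ell)\bigl(P_e(a^\ell)-P_e(a^{\ell-1})\bigr)
\le\Psi(a^\ell)-\Psi(a^{\ell-1}).
\]

Now $\Psi(a)$ is the probability of at most one failure in independent trials
with success probabilities $a_e$. Thus $\Psi(0)=0$, and by considering two of the
trials we get $\Psi(a^\ell)\le1-(1-\mu_r)^2$. For a check of degree one, the
$r$th moment contributes at most $\mu_r\le1-(1-\mu_r)^2$ as well. By
\eqref{eq:dual}, the edges of any one check contribute at most
\[
1-\sum_r\gamma_r(1-\mu_r)^2=1-\Ent(\dn{D}_K\vconv\dn{D}_K)
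\]
to \eqref{eq:budget}. The density $\dn{D}_K\vconv\dn{D}_K$ has mass
$2e^K/(1+e^K)^2\ge e^{-K}/2$ at zero, so its entropy is at least $e^{-K}/2$. There
are $n(1-R)$ checks, which proves the first claim.

If $R\ge C-\delta$ and $\bar H\le\delta$, the first claim gives
$(1-C+\delta)e^{-K}/2\le2\delta$. The second claim follows.
\end{IEEEproof}

\subsection{Decoders with Saturated Inputs}
On some channels a logarithmic level is necessary whatever the decoder does with
its inputs.

\begin{proposition}\label{prop:input}
For every $C$ there is a BMS channel of capacity $C$ with the following property.
Suppose that codes of rate at least $C-\delta$ are decoded with vanishing bit
error probability from channel values saturated, symmetrically or not, at a level
at most $K$. Then
\[
K\ge\ln(1/\delta)-2\ln\ln(1/\delta)-O(1).
\]
\end{proposition}
\begin{IEEEproof}
Let $\nu=\kappa/4$. Give $\dn{D}_j$ the weight $\nu/j^2$ for each integer
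$j\ge1$. These weights sum to less than $\kappa/2$. Give $\Dinf$ the weight
$p_\infty\in[C/2,C]$ that makes the capacity equal to $C$, and give $\Delta_0$
the remaining weight.

Let $j=\lceil K\rceil$ and $\epsilon=1/(1+e^j)$. Saturation merges the components
$\dn{D}_j$ and $\Dinf$. Merging only these two produces a BSC with crossover
probability $\bar\epsilon\ge\nu j^{-2}\epsilon$. In terms of the binary
divergence $d_2$, the capacity lost is
\[
\nu j^{-2}d_2(\epsilon\|\bar\epsilon)+p_\infty d_2(0\|\bar\epsilon)
\ge p_\infty\bar\epsilon\ge\frac{C\nu e^{-j}}{4j^2}.
\]
The saturated channel is degraded with respect to this merged channel. For
symmetric saturation this follows from \cite[Lemma~7]{KRI14}. By Fano's
inequality the rate cannot exceed its capacity. So
$\delta\ge C\nu e^{-j}/(4j^2)$, which gives the claim.
\end{IEEEproof}

\section{Discussion}
The saturation level need not grow in proportion to the number of iterations.
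For symmetric SatBP, Theorems~\ref{thm:sym} and~\ref{thm:conv} determine the
required level as $\ln(1/\delta)+O(\ln\ln(1/\delta))$ on every BMS channel of
capacity strictly between zero and one. For SatBP without flips, a logarithmic
level suffices on each such channel with bounded LLRs.

Some questions about the nonsymmetric decoder remain. On the worst channel,
Corollary~\ref{cor:all} and Proposition~\ref{prop:input} place the required level
between the orders $\ln(1/\delta)$ and $\ln^2(1/\delta)$. On a fixed channel such
as the BSC we have not proved a matching lower bound, because
Theorem~\ref{thm:conv} uses the symmetry of the densities. Our upper bounds
concern the bit error probability of the ensembles constructed here, and make no
claim about an arbitrary given ensemble. Finally, the proof of
Theorem~\ref{thm:plain} uses exact arithmetic inside $[-K,K]$. It would be useful
to know how finely this interval has to be quantized.

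\end{document}
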